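\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\card}{\mathrm{card}}

\begin{document}

\begin{center}
{\Large A short proof of the Daniilidis--Petitjean theorem\\[1mm]
on the Demyanov--Ryabova conjecture}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Daniilidis and Petitjean showed that a finite family of polytopes becomes reflexive after one dualization if its extreme points are in convex position and it contains all polytopes of minimal size on these points. We give a short proof of this theorem, based on the pigeonhole principle and one application of the intermediate value theorem. The proof also shows that the assumption of convex position is unnecessary.

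\bigskip

\noindent\textbf{Key words.} Polytope, extreme point, exhauster, Demyanov converter.

\medskip

\noindent\textbf{AMS Subject Classification.} \textit{Primary} 52B12; \textit{Secondary} 49J52.

\section{Introduction}

By a \emph{polytope} we mean the convex hull of a nonempty finite subset of $\R^N$, where $N\geq1$. We write $[A]$ for the convex hull of a set $A$ and $S$ for the unit sphere of $\R^N$. Given a polytope $P$ and a direction $d\in S$, let $E(P,d)$ be the set of those extreme points of $P$ that maximize $\la\cdot,d\ra$ over $P$. The \emph{dual family} $\mathcal F(\Re)$ of a finite nonempty family $\Re$ of polytopes is defined by
\[
\Omega_\Re(d):=\Big[\bigcup_{P\in\Re}E(P,d)\Big],
\qquad
\mathcal F(\Re):=\{\Omega_\Re(d):d\in S\}.
\]
Fix such a family $\Re_0$, let $E$ be the set of extreme points of its members, and put $\Re_{n+1}:=\mathcal F(\Re_n)$. Each polytope obtained along the way is the convex hull of a subset of the finite set $E$, so the sequence $\{\Re_n\}_n$ is eventually periodic. Demyanov and Ryabova predicted that the period is at most two.

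\begin{itemize}
\item \textbf{Conjecture} (Demyanov--Ryabova, \cite{demrya}). Whatever the initial family, $\Re_{n+2}=\Re_n$ for all large $n$.
\end{itemize}

The conjecture fails in general: Roshchina \cite{rosh} found a family in the plane that leads to a cycle of length $4$. On the positive side, Sang \cite{sang} proved it when $E$ is affinely independent. Daniilidis and Petitjean \cite[Theorem~1.2]{danpet} obtained the stronger conclusion $\Re_1=\Re_3$ under the following two assumptions, in which
\[
r=r_{\min}:=\min_{P\in\Re_0}\card(P\cap E).
\]
\begin{itemize}
\item[(H1)] Every point of $E$ is an extreme point of $[E]$.
\item[(H2)] $[A]\in\Re_0$ for every $A\subset E$ with $\card(A)=r$.
\end{itemize}

Their proof, the only one we know of, enumerates $E$ according to the values of $\la\cdot,d\ra$. It moves a point through this enumeration one position at a time, by quantitatively controlled perturbations of $d$, and then analyzes $\Re_1$, $\Re_2$ and $\Re_3$ in turn. We give a direct proof, which does not use (H1).

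\begin{thm}[Main result]\label{main}
If a finite family $\Re_0$ of polytopes in $\R^N$ satisfies (H2), then $\Re_1=\Re_3$. More precisely, $\Omega_{\Re_0}(d)=\Omega_{\Re_2}(d)$ for all $d\in S$.
\end{thm}

\begin{rem}
(i) Assumption (H2) does not imply (H1). For example, take the three vertices of a triangle and one interior point, and let $\Re_0$ consist of the six segments joining them.\smallskip\newline
(ii) A relaxed form of (H2) is stated in \cite[Subsection~3.4]{danpet}, without a detailed proof. We treat it in Subsection~\ref{ss-weak}, again without (H1).
\end{rem}

The idea is to follow the $r$-th smallest value of $\la\cdot,d\ra$ on $E$. Unlike an enumeration of $E$, this number depends continuously on $d$. A point can therefore be brought to this level in a single move, and ties need no attention. Moreover, the passages from $\Re_1$ to $\Re_2$ and from $\Re_2$ to $\Re_3$ become the same statement, up to a change of sign.

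\smallskip

Two ingredients are due to \cite{danpet}. One is to tilt $d$ towards an exposing direction and use the intermediate value theorem (Lemmas~2.2 and~2.4 there). The other is the form of $\Re_1$ and $\Re_2$ under (H1) (Propositions~3.1--3.4 there). Sets like those of Definition~\ref{def}, and the intersection property (\ref{meet}), appear in Ovchinnikov's work on piecewise linear functions \cite[Section~4]{ovch}. No result of these papers is assumed below.

\medskip

\textbf{Origin of the conjecture.} In nonsmooth analysis, $\Re$ is called an \emph{upper exhauster} of the function $f(d)=\min_{P\in\Re}\max_{x\in P}\la x,d\ra$. The operation $\mathcal F$ is the \emph{converter} of \cite{demrya}, which turns such a min--max representation of $f$ into a max--min one, and conversely. The conjecture asked whether repeated conversion always settles on one pair of representations.

\section{Preliminary results}

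\noindent\textbf{Notation.} In this section $E$ is any finite subset of $\R^N$ and $h:S\to\R$ is any continuous function.

\smallskip

We use two standard facts about a polytope $P$. First, each extreme point of $P$ is the unique minimizer over $P$ of $\la\cdot,e\ra$ for some $e\in S$. Second, the maximizers of $\la\cdot,d\ra$ over $P$ form the face $[E(P,d)]$, so that
\begin{equation}\label{face}
x\text{ maximizes }\la\cdot,d\ra\text{ over some }P\in\Re
\quad\Longrightarrow\quad x\in\Omega_\Re(d).
\end{equation}

\begin{defi}[Upper and lower polytopes]\label{def}
For $d\in S$ we set
\[
U(d):=\big[\{x\in E:\la x,d\ra\geq h(d)\}\big],\qquad
L(d):=\big[\{x\in E:\la x,d\ra\leq h(d)\}\big],
\]
and we write $\mathcal U:=\{U(d):d\in S\}$ and $\mathcal L:=\{L(d):d\in S\}$.
\end{defi}

By convexity, the defining inequalities hold on all of $U(d)$ and $L(d)$, respectively. The following lemma is the only one we need.

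\begin{lem}[Exchange lemma]\label{exchange}
Assume that
\begin{equation}\label{meet}
U(d)\cap L(u)\neq\emptyset\qquad\text{for all }d,u\in S.
\end{equation}
Then $\Omega_{\mathcal L}(d)=U(d)$ and $\Omega_{\mathcal U}(d)=L(-d)$ for every $d\in S$.
\end{lem}

\noindent\textbf{Proof.} Replacing $h$ by $d\mapsto-h(-d)$ turns $U(d)$ into $L(-d)$ and $L(d)$ into $U(-d)$. It is therefore enough to prove the first equality.

\smallskip

[$\subset$] Let $x\in E(L(u),d)$ for some $u\in S$. Then $x\in E$, and $\la x,d\ra\geq h(d)$ because $L(u)$ meets $U(d)$. Hence $x\in U(d)$.

\smallskip

[$\supset$] Let $x\in E$ be an extreme point of $U(d)$, and set
\[
Y:=\{y\in E:\la y,d\ra>\la x,d\ra\}.
\]
It suffices to find $u\in S$ such that $L(u)$ contains $x$ and no point of $Y$. Indeed, $x$ then maximizes $\la\cdot,d\ra$ over $L(u)$, and (\ref{face}) gives $x\in\Omega_{\mathcal L}(d)$.

Choose $e\in S$ such that $x$ is the unique minimizer of $\la\cdot,e\ra$ over $U(d)$. Since $U(d)$ contains $x$ and meets $L(e)$, we have
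\begin{equation}\label{signs}
\la x,d\ra\geq h(d)\qquad\text{and}\qquad\la x,e\ra\leq h(e).
\end{equation}
If $Y=\emptyset$, take $u=e$. Otherwise, note that $Y\subset U(d)\setminus\{x\}$. Thus the inequalities
\begin{equation}\label{above}
\la y,v\ra>\la x,v\ra\qquad(y\in Y)
\end{equation}
hold for $v=e$ as well as for $v=d$, and hence for every $v$ in the segment $[d,e]$. In particular, this segment avoids $0$. By (\ref{signs}) and the intermediate value theorem, there is $v\in[d,e]$ such that $u:=v/\|v\|$ satisfies $\la x,u\ra=h(u)$. Then $x\in L(u)$, and $L(u)\cap Y=\emptyset$ by (\ref{above}).\hfill$\square$

\section{Proof of the main result (Theorem~\ref{main})}

We return to the set $E$ and the integer $r$ associated with $\Re_0$, and put $R:=\card(E)$. Let $h(d)$ be the $r$-th smallest of the $R$ numbers $\la x,d\ra$, $x\in E$, counted with multiplicity:
\begin{equation}\label{h}
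h(d)=\min_{\substack{A\subset E\\ \card(A)=r}}\ \max_{x\in A}\,\la x,d\ra .
\end{equation}
This function is continuous. Each $L(u)$ contains at least $r$ of the $R$ points of $E$, and each $U(d)$ contains at least $R-r+1$ of them. Therefore (\ref{meet}) holds, and Lemma~\ref{exchange} applies.

\subsection{The family $\Re_1$.}

Fix $d\in S$. We claim that
\begin{equation}\label{first}
\Omega_{\Re_0}(d)=U(d).
\end{equation}

[$\subset$] Each $P\in\Re_0$ contains at least $r$ points of $E$. By (\ref{h}), the maximum of $\la\cdot,d\ra$ over $P$ is at least $h(d)$, so $E(P,d)\subset U(d)$.

\smallskip

[$\supset$] Let $x\in E$ satisfy $\la x,d\ra\geq h(d)$, and let $A$ consist of $x$ and $r-1$ other points of $E\cap L(d)$. Then $x$ maximizes $\la\cdot,d\ra$ over $[A]$, and $[A]\in\Re_0$ by (H2). By (\ref{face}), $x\in\Omega_{\Re_0}(d)$.

\subsection{The families $\Re_2$, $\Re_3$ and conclusion.}

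By (\ref{first}) we have $\Re_1=\mathcal U$. The second equality of Lemma~\ref{exchange} gives $\Re_2=\mathcal L$, and the first then gives
\[
\Omega_{\Re_2}(d)=U(d)=\Omega_{\Re_0}(d)\qquad\text{for all }d\in S.
\]
Hence $\Re_3=\Re_1$, and Theorem~\ref{main} is proved.\hfill$\square$

\subsection{Relaxing assumption (H2)}\label{ss-weak}

As a complement, we consider the weaker assumption proposed in \cite[Subsection~3.4]{danpet}. It requires only the $r$-point sets that can be cut off by a hyperplane.

\begin{itemize}
\item[(H2$'$)] $[A]\in\Re_0$ whenever $A\subset E$ has $r$ points and some $v\neq0$ satisfies $\la a,v\ra<\la y,v\ra$ for all $a\in A$ and $y\in E\setminus A$.
\end{itemize}

\begin{prop}
Theorem~\ref{main} remains true with (H2$'$) in place of (H2).
\end{prop}

\noindent\textbf{Proof.} Assumption (H2) served only to show that $U(d)\subset\Omega_{\Re_0}(d)$. Let $x$ be an extreme point of $U(d)$. Since $U(d)=\Omega_{\mathcal L}(d)$, we have $x\in E(L(u),d)$ for some $u\in S$. The vectors $w$ for which $x$ is the unique minimizer of $\la\cdot,w\ra$ over $L(u)$ form a nonempty open set. Pick one for which $\la\cdot,w\ra$ is injective on $E$.

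For small $\varepsilon>0$, the nonzero vector $v=u+\varepsilon w$ orders $E$ strictly: by increasing values of $\la\cdot,u\ra$, with ties broken by $\la\cdot,w\ra$. Let $A$ be the set of the first $r$ points, so that $[A]\in\Re_0$ by (H2$'$). The points of $E\cap L(u)$ come first in this order, whence $A\subset L(u)$. By the choice of $w$, every $y$ that precedes $x$ satisfies $\la y,u\ra<\la x,u\ra\leq h(u)$. There are fewer than $r$ such points, whence $x\in A$. Since $x$ maximizes $\la\cdot,d\ra$ over $L(u)$, it does so over $[A]$, and (\ref{face}) gives $x\in\Omega_{\Re_0}(d)$.\hfill$\square$

\end{document}
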